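# A SHORT PROOF OF THE COMPOUND CLASSIFICATION OF CONVEX EXTREMUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Kortanek classified the joint behavior of a convex extremum problem (P), its dual (P\*), and their homogenized problems: of 121 conceivable compound duality states, exactly 11 occur. We give a short proof whose only external ingredient is the Fenchel–Moreau theorem. Each of the two problems is consistent, weakly inconsistent, or strongly inconsistent. Seven of the nine combinations determine the compound state, and the other two split in two. Two elementary formulas in two real variables supply all the examples.

The problems are given by a proper closed convex function on real paired topological vector spaces with the Hahn–Banach separation property. The property is also required of the product space on which the function is defined. Local convexity is not assumed.

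## 1. Introduction

This paper concerns the ways in which a convex minimization problem (P) and its dual (P\*) can behave together. One may ask of either problem whether it has a feasible point, whether its value is finite, and how the answers change under small perturbations. One may also ask whether its *homogenized* problem, which seeks a direction of linear improvement, is feasible or nearly so. The answers form the *compound state* of the problem. The main theorem of Kortanek [5, Theorem 7] states that of 11 × 11 conceivable pairs of compound states exactly 11 occur.

The count is explained by a smaller table. Call a problem consistent (CONS) if it is feasible. Call it weakly inconsistent (WINC) if it is infeasible but arbitrarily small perturbations make it feasible, and strongly inconsistent (SINC) otherwise. The eleven states, numbered as in [2] and [5], are distributed as follows.

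| | (P\*) CONS | (P\*) WINC | (P\*) SINC |
|---|:-:|:-:|:-:|
| **(P) CONS** | 1 | 5 or 7 | 8 |
| **(P) WINC** | 2 or 3 | 11 | 9 |
| **(P) SINC** | 4 | 6 | 10 |

*Table 1*

Two examples and their duals fill the table. In both, $x$ is a real variable, $u$ is a real perturbation, $g=+\infty$ outside the stated region, and (P) minimizes $g(0,x)$.

**Example 1.** For $\alpha,\beta\in\{1,0,-1\}$ let
$$g(u,x)=\beta x-\log(u+\alpha)-\log x\qquad(u>-\alpha,\ x>0).$$
The parameter $\alpha$ selects the row of Table 1, and $\beta$ selects the column.

**Example 2.** Let $g(u,x)=-\sqrt{ux}$ for $u,x\ge0$. This variant of a familiar duality gap example (cf. [8, §30]) is in state 5.

For linear programs over cones, homogenized problems go back to Duffin [3], and the eleven duality states to Ben-Israel, Charnes and Kortanek [2]. Compound classifications for that case are in Kallina and Williams [4] and Kortanek [6]. Zhang and Kortanek [12] give one for geometric programs.

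The only earlier proof of the general convex theorem known to us is that of [5]. It converts (P) and (P\*) into two dual pairs of conic programs and checks that the states survive the conversion. It then applies two results of Duffin, establishes an intermediate table of 49 states, and refines that table row by row. Its eleven examples are imported from [2].

We work directly with the value function of (P) and ask whether its lower semicontinuous hull takes the value $-\infty$. This one question decides the consistency of (P\*) and the asymptotic consistency of the homogenized problem, and it identifies the limiting value of (P). Together with one separation, it gives Theorem 1. The classification, Theorem 2, then follows in three cases. The conic programs, Duffin's results and the intermediate table are not needed.

The assertions of Theorem 1 are themselves known. Parts (a) and (b) are Theorems 3 and 4 of [5], and part (c) is a form of [8, Corollary 30.2.2]. The argument for (a) is the standard identification of a recession function with a support function [8, Theorem 13.3], used for the same purpose by Ryu, Liu and Yin [10, Lemma 1] and Banjac [1, §3.3]. Dividing an unbounded sequence by its objective values, as we do for (b), is familiar in conic programming; compare the improving direction sequences of Luo, Sturm and Zhang [7]. Our contribution is the direct derivation of the whole classification, including its realization in one variable. The separate classification by *negative* derivants in [5, Theorem 8] is not considered.

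## 2. Duality States for a Pair of Convex Programs

Let $E,F$ be real topological vector spaces paired with $E^*,F^*$, so that each space is the continuous dual of its partner. We assume that these spaces and $F\times E$ have the *separation property*: a point outside a closed convex set can be strictly separated from it by a continuous linear functional. Equivalently, closed convex sets are weakly closed. All locally convex spaces qualify. Appendix 2 compares this hypothesis with the wording of [5].

We use the following result ([9, §3], [11, Theorem 2.3.3]).

**Fenchel–Moreau theorem.** *If $f$ is a proper lower semicontinuous convex function on a locally convex space, then its conjugate $f^*$ is proper and $f^{**}=f$.*

It applies on any space with the separation property. Indeed, the level sets of $f$ are then weakly closed, and the weak topology is locally convex.

Let $g:F\times E\to(-\infty,+\infty]$ be proper, closed and convex. It is the graph function of the bifunction $G$ of [5]. Thus $g^*$ is proper and $g^{**}=g$. The dual programs are:

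**Program (P).** Seek $v=\inf_{x\in E}\,g(0,x)$.

**Program (P\*).** Seek $v^*=\sup_{u^*\in F^*}\,[-g^*(-u^*,0)]$.

Introduce the convex value functions
$$p(u)=\inf_x g(u,x),\qquad q(x^*)=\inf_{u^*}g^*(u^*,x^*).$$
Their domains, the sets where they are less than $+\infty$, are the projections of $\operatorname{dom}g$ and $\operatorname{dom}g^*$. They are therefore nonempty and convex. The definition of a conjugate gives
$$p^*(u^*)=g^*(u^*,0),\qquad v^*=-q(0)=p^{**}(0)\le p(0)=v.\tag{1}$$

Let $\bar p$ be the lower semicontinuous hull of $p$. Following [5], the *subvalue* of (P) is $\bar p(0)$, except that it is declared to be $-\infty$ if $p$ takes the value $-\infty$ somewhere. The states of (P) are defined as follows.

1. (P) is CONS if $0\in\operatorname{dom}p$, and INC otherwise. It is AC (asymptotically consistent) if $0\in\operatorname{cl}\operatorname{dom}p$, and SINC otherwise. We abbreviate "INC and AC" to WINC. The *type* of (P) is whichever of CONS, WINC, SINC applies.
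2. If (P) is CONS, it is BD when $v$ is finite and UBD when $v=-\infty$.
3. If (P) is AC, it is IAC, ABD or AUBD according as its subvalue is $+\infty$, finite or $-\infty$.

The states of (P\*) are obtained by putting $q$ in place of $p$. Since (P\*) maximizes, its value and subvalue are the negatives of those computed from $q$.

## 3. The Homogenized Problems

Write $z=(u,x)$, and let $g0^+$ be the recession function of $g$. Thus $(g0^+)(z)\le-1$ means that $\operatorname{epi}g+t(z,-1)\subset\operatorname{epi}g$ for all $t\ge0$. The *positive homogeneous derivant* of (P) [5, (38)] is the problem of finding $x$ such that
$$\theta>0\ \text{ and }\ \theta g(z/\theta)\le-1,\qquad\text{or}\qquad\theta=0\ \text{ and }\ (g0^+)(z)\le-1.\tag{2}$$
Here $(u,\theta)\in F\times\mathbb R$ is the perturbation.

Let $D$ be the set of $(u,\theta)$ for which (2) has a solution. Then (P) is HCONS if $(0,0)\in D$, and HSINC if $(0,0)\notin\operatorname{cl}D$. In the remaining case, called "HAC and HINC" in [5], we say that (P) is HWINC. This label and the labels of Section 2 form the *compound state* of (P).

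For $\theta\ge0$, condition (2) is equivalent to
$$\langle u,u^*\rangle+\langle x,x^*\rangle-\theta g^*(u^*,x^*)\le-1\quad\text{for all }(u^*,x^*)\in\operatorname{dom}g^*.\tag{3}$$
For $\theta>0$ this is immediate from $g=g^{**}$. For $\theta=0$, the same identity presents the nonempty set $\operatorname{epi}g$ as the intersection of the half-spaces $\{(z,\xi):\langle z,z^*\rangle-\xi\le g^*(z^*)\}$, $z^*\in\operatorname{dom}g^*$. This intersection recedes in the direction $(z,-1)$ exactly when $\langle z,z^*\rangle+1\le0$ for each such $z^*$.

After the substitution $u^*\mapsto-u^*$, the derivant of (P\*) [5, (44)] is (2) for $g^*$, with $u^*$ as the variable and $x^*$ in the role of $u$. Hence replacing $g$ by $(x^*,u^*)\mapsto g^*(u^*,x^*)$ interchanges the compound states of the two programs. The proof below uses only that $g$ and $g^*$ are proper and conjugate to each other, and that $F$ and $E^*$ have the separation property. The interchange preserves these facts, so we may argue *by symmetry*.

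## 4. Determining the State of a Program from Its Dual

**THEOREM 1.** *Under the assumptions of Section 2:*

*(a) (P) is HCONS if and only if (P\*) is SINC.*

*(b) (P) is HSINC if and only if (P\*) is CONS.*

*(c) If (P) is AC, its subvalue is the value of (P\*).*

*The same holds with (P) and (P\*) interchanged.*

**Proof.** By (3) with $(u,\theta)=(0,0)$, (P) is HCONS exactly when some $x$ satisfies $\langle x,x^*\rangle\le-1$ for all $x^*\in\operatorname{dom}q$. By separation, this means $0\notin\operatorname{cl}\operatorname{dom}q$. This proves (a).

For (b) and (c) we distinguish two cases.

*Case 1: $\bar p$ is nowhere $-\infty$.* Then $\bar p$ is proper and has the same conjugate as $p$. By Fenchel–Moreau and (1), $\bar p(0)=p^{**}(0)=v^*$, which gives (c). Moreover $p^*$ is proper, so $c=g^*(u^*,0)$ is finite for some $u^*$, and (P\*) is CONS. By (3), $D$ lies in the closed set $\{(u,\theta):\langle u,u^*\rangle-\theta c\le-1\}$, which omits the origin. Thus (P) is HSINC.

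*Case 2: $\bar p(u_0)=-\infty$ for some $u_0$.* Then there is a net $(u_\gamma,x_\gamma)$ with
$$u_\gamma\to u_0,\qquad 0>g(u_\gamma,x_\gamma)\to-\infty.$$
It shows that $g^*(u^*,0)=+\infty$ for every $u^*$, so (P\*) is INC and $v^*=-\infty$. Put $\theta_\gamma=-1/g(u_\gamma,x_\gamma)$. Then $z=\theta_\gamma(u_\gamma,x_\gamma)$ satisfies (2) with $\theta=\theta_\gamma$. The points $(\theta_\gamma u_\gamma,\theta_\gamma)$ therefore lie in $D$. They tend to the origin, so (P) is not HSINC.

Finally, for $u\in\operatorname{dom}p$, convexity gives $\bar p(u+t(u_0-u))=-\infty$ for $0<t\le1$. The closed set $\{\bar p=-\infty\}$ thus contains $\operatorname{dom}p$, and hence its closure. If (P) is AC, its subvalue is therefore $-\infty=v^*$.

So (b) and (c) hold in both cases. The last assertion follows by symmetry. QED.

By elimination, a program is HWINC exactly when the other program is WINC. Theorem 1 thus shows that *both compound states are determined by the two types and the two values $v,v^*$.*

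## 5. Compound Classification with Positive Homogeneous Derivants

**THEOREM 2** (Kortanek [5, Theorem 7]). *Let $g$ be proper, closed and convex, on spaces satisfying the assumptions of Section 2. Then the compound states of (P) and (P\*) form one of the eleven lines of Table 2. Every line occurs for $E=F=\mathbb R$, and indeed whenever $E$ and $F$ each carry a nonzero continuous linear functional.*

| State | (P) | (P\*) |
|:-:|---|---|
| 1 | CONS, BD, ABD; HSINC | CONS, BD, ABD; HSINC |
| 2 | WINC, ABD; HSINC | CONS, BD, AUBD; HWINC |
| 3 | WINC, IAC; HSINC | CONS, UBD, AUBD; HWINC |
| 4 | SINC; HSINC | CONS, UBD, AUBD; HCONS |
| 5 | CONS, BD, AUBD; HWINC | WINC, ABD; HSINC |
| 6 | SINC; HWINC | WINC, AUBD; HCONS |
| 7 | CONS, UBD, AUBD; HWINC | WINC, IAC; HSINC |
| 8 | CONS, UBD, AUBD; HCONS | SINC; HSINC |
| 9 | WINC, AUBD; HCONS | SINC; HWINC |
| 10 | SINC; HCONS | SINC; HCONS |
| 11 | WINC, AUBD; HWINC | WINC, AUBD; HWINC |

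*Table 2*

The two columns list the same eleven compound states, each once. Hence exactly 11 of their 121 pairs are possible. Erasing the labels after the semicolons gives the classification of 11 states out of 49 [5, Theorem 11] as a corollary.

The proof of Theorem 2 is given in Appendix 1.

## Appendix 1. Proof of the Compound Classification Theorem

### The Impossible States

Theorem 1(a),(b) reads off each homogenized label from the type of the other program, in agreement with Table 2. The remaining labels come from Theorem 1(c).

*Both programs are CONS.* By (1), $-\infty<v^*\le v<+\infty$. So both are BD and ABD. This is state 1.

*Neither program is CONS.* Here $v=+\infty$ and $v^*=-\infty$, so any program that is WINC is AUBD. The four pairs of types give states 6, 9, 10 and 11.

*Exactly one program is CONS.* Suppose it is (P). Then $v^*=-\infty$, so (P) is AUBD.

- If (P\*) is WINC, its subvalue is $v$. It is therefore ABD when (P) is BD, and IAC when (P) is UBD. These are states 5 and 7.
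- If (P\*) is SINC, then (P) is HCONS, so $(g0^+)(0,x)\le-1$ for some $x$. Take $x_0$ with $g(0,x_0)$ finite. Then $g(0,x_0+tx)\le g(0,x_0)-t$ for all $t\ge0$, so (P) is UBD. This is state 8.

By symmetry, states 2, 3 and 4 result when only (P\*) is CONS. All other pairs are therefore impossible.

### The Possible States

The functions of Examples 1 and 2 are proper, closed and convex.

In Example 1, $g^*(u^*,x^*)$ is finite exactly when $u^*<0$ and $x^*<\beta$, because $\sup_{t>0}(at+\log t)$ is finite exactly when $a<0$. Hence
$$\operatorname{dom}p=(-\alpha,\infty),\qquad\operatorname{dom}q=(-\infty,\beta).$$
So (P) is CONS, WINC or SINC as $\alpha=1,0,-1$, and likewise (P\*) with $\beta$. Every cell of Table 1 is reached, which realizes states 1, 4, 6, 8, 9, 10 and 11. For $(\alpha,\beta)=(1,0)$, the function $g(0,x)=-\log x$ is unbounded below, which gives state 7.

In Example 2, $p(0)=0$ and $p(u)=-\infty$ for $u>0$. Thus (P) is CONS, BD and AUBD, which happens only in state 5. States 3 and 2 follow from 7 and 5 by symmetry.

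For general spaces, take nonzero functionals $\varphi\in F^*$ and $\psi\in E^*$, and replace a scalar example $g$ by $g(\varphi(u),\psi(x))$. The new primal value function is $p\circ\varphi$. The new dual value function equals $q(t)$ at $t\psi$ and $+\infty$ off the line $\mathbb R\psi$. The two types and the two values are unchanged, and hence so are the compound states. QED.

## Appendix 2. The Separation Hypothesis

This appendix is not used in the proof. The abstract of [5] assumes the separation property. Its Section 2 speaks instead of the Hahn–Banach *extension* property, and then applies conjugate duality on $F\times E$. We have adopted the former wording and stated the assumption on the product explicitly. Given separation in $E$, the assumption on the product costs nothing, because the classification is false without it.

Indeed, suppose that a closed convex set $C\subset F\times E$ omits the origin but has it as a weak closure point. By separation in $E$, there is $x_0^*$ such that $\langle x,x_0^*\rangle>1$ whenever $(0,x)\in C$. Let $g$ be the indicator function of
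$$C'=\{(u,x)\in C:\langle x,x_0^*\rangle\le1\}.$$
Then (P) is INC. The origin is still a weak closure point of $C'$, so $g$ is proper and $g^*\ge0=g^*(0,0)$. Thus $q\ge0=q(0)$, and (P\*) is CONS, BD and ABD. This pair is not in Table 2.

## References

[1] Banjac, G., "Homogeneous self-dual embedding via perspective functions", arXiv:2607.22278 (2026).

[2] Ben-Israel, A., A. Charnes, and K. O. Kortanek, "Duality and asymptotic solvability over cones", Bull. Amer. Math. Soc. 75 (1969), 318–324; erratum, 76 (1970), 426.

[3] Duffin, R. J., "Infinite programs", in *Linear Inequalities and Related Systems*, H. W. Kuhn and A. W. Tucker, eds., Princeton University Press, 1956.

[4] Kallina, C. and A. C. Williams, "Linear programming in reflexive spaces", SIAM Rev. 13 (1971), 350–376.

[5] Kortanek, K. O., "Classifying convex extremum problems over linear topologies having separation properties", Report 72-22, Carnegie-Mellon University, 1972; J. Math. Anal. Appl. 46 (1974), 725–755. Theorem and formula numbers refer to the report.

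[6] Kortanek, K. O., "On a compound duality classification scheme with homogeneous derivants", Rend. di Mat. 5 (1972), 349–356.

[7] Luo, Z.-Q., J. F. Sturm, and S. Zhang, "Duality results for conic convex programming", Econometric Institute report, Erasmus University Rotterdam, 1997.

[8] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.

[9] Rockafellar, R. T., *Conjugate Duality and Optimization*, SIAM, Philadelphia, 1974.

[10] Ryu, E. K., Y. Liu, and W. Yin, "Douglas–Rachford splitting and ADMM for pathological convex optimization", arXiv:1801.06618 (2018).

[11] Zălinescu, C., *Convex Analysis in General Vector Spaces*, World Scientific, 2002.

[12] Zhang, Q. and K. O. Kortanek, "On a compound duality classification for geometric programming", J. Optim. Theory Appl. 180 (2019), 711–728.
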